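# Slow mixing helps: minimax spectrum estimation in Markov random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov random geometric graph, the latent points follow an isotropic random walk on $\mathbb S^{d-1}$, and an unknown envelope function turns their inner products into edge probabilities. Duchemin and De Castro estimated the spectrum of an envelope of regularity $s$ with squared error $O((n/\log^2 n)^{-2s/(2s+d-1)})$. Their constant deteriorates as the walk slows down.

We remove the logarithm and the density and ergodicity assumptions from their theorem, and we find the sharp exponent for the kernel matrix. We then determine the minimax rate for smooth envelopes. For steps of size $h\in[n^{\alpha-1/2},1/2]$ and $s\ge C_d/\alpha$, it equals $\min\{n^{-1},(h^2/n)^{s/(s+1)}\}$ up to a factor $n^{o(1)}$. A slow walk thus makes the problem polynomially easier than independent sampling does, although it degrades the eigenvalues of the adjacency matrix. We also estimate the envelope itself in $L^2$, with no condition separating its eigenvalues.

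## 1 Introduction

Random geometric graphs explain the edges of a network by hidden positions of its nodes. When nodes arrive one at a time, successive positions may be dependent. Duchemin and De Castro [8] proposed the Markov random geometric graph (MRGG) to model this. We study how the dependence changes the difficulty of estimation.

**The model.** Let $d\ge3$ and $\mathbb S=\mathbb S^{d-1}$. Starting from $X_1\in\mathbb S$, set
$$X_i=r_iX_{i-1}+\sqrt{1-r_i^2}\,Y_i .$$
The $r_i\in[-1,1]$ are i.i.d. with an unknown *latitude law*. Given the past and $r_i$, the unit vector $Y_i$ is uniform among those orthogonal to $X_{i-1}$. Given the path, the edges $A_{ij}$, $i<j\le n$, are independent Bernoulli variables with means $p(\langle X_i,X_j\rangle)$, and $A_{ii}=0$. The function $p$ is the *envelope*. We observe only $A$, with the nodes in order of arrival. Put
$$T_n=\tfrac1n\big(p(\langle X_i,X_j\rangle)\big)_{i,j\le n},\qquad \widehat T_n=\tfrac1nA .$$

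**The role of dependence.** The target is the spectrum $\lambda(p)$ of the integral operator with kernel $p(\langle x,y\rangle)$. Theorem 1 of [8] assumes a bounded latitude density and uniform ergodicity. It bounds the mean squared error of the spectrum of $T_n$, and of the truncated spectrum of $\widehat T_n$, by
$$O\big((n/\log^2n)^{-2s/(2s+d-1)}\big).\tag{1}$$
Section 7.2 of [8] notes that the constant diverges when the steps shrink. It leaves open the minimax bound needed to decide whether dependence affects the problem itself.

Our Theorem 1 improves both bounds in (1) for every $s>0$, and shows that small steps do harm these two statistics. Our Theorem 2 gives the minimax rate for large $s$, and shows that small steps benefit the best estimator.

**Previous works.** The convergence of spectra of kernel matrices goes back to Koltchinskii and Giné [13]. The exponent in (1) comes from De Castro, Lacour and Pham Ngoc [7], who treat independent points. Parametric rates are known for positive definite kernels, with independent [14] or Markov [1] samples. For indefinite kernels, Araya [2] bounds individual eigenvalues under independence. Duchemin, De Castro and Lacour [9] obtain squared errors of order $\sqrt{\log n/n}$ for Markov samples and uniformly bounded eigenfunctions. Latent distances are recovered in [3, 8] under a gap condition on $\lambda(p)$. The $L^2$ guarantee of [8] concerns polynomial envelopes with distinct nonzero eigenvalues.

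We borrow several tools: Kahan's perturbation bound [12], least squares for graphons [10], the Nyström method [16], the chaining of short distances as in [4], and the extrapolation of measurement error to zero as in [5].

**Outline.** Section 2 states the results, constructs the estimator and reduces its analysis to two propositions. Section 3 discusses limitations. The remaining proofs are in the Appendix.

**Notations.** The uniform probability on $\mathbb S$ is $\mu$. By isotropy the law of $(\langle X_i,X_j\rangle)_{i,j}$ does not depend on $X_1$, so we take $X_1\sim\mu$. We write $f(x,y)=f(\langle x,y\rangle)$, and $\|f\|_2$ is the norm in $L^2(\mu\otimes\mu)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The distance $\delta_2$ between two sequences is their least $\ell^2$ distance after padding with zeros and rearranging.

## 2 Nonparametric estimation of the envelope function

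Let $\Phi_k(x)\in\mathbb R^{d_k}$ list an orthonormal basis of the spherical harmonics of degree $k$. Let $g_k$ be the Gegenbauer polynomial normalized by $g_k(1)=1$. Then $d_k\asymp(1+k)^{d-2}$ and (see [6])
$$\Phi_k(x)^\top\Phi_k(y)=d_kg_k(x,y),\qquad p=\sum_{k\ge0}d_kp_kg_k .$$
The sequence $\lambda(p)$ contains each $p_k$ with multiplicity $d_k$. In particular $\delta_2(\lambda(p),\lambda(q))\le\|p-q\|_2$.

We write $p_{\le R}$ for the truncation at degree $R$, and $\widetilde R=d_0+\dots+d_R$. The sequence $\lambda^R(\widehat T_n)$ consists of the $\widetilde R$ eigenvalues of largest modulus. For $L\ge1$, let
$$\mathcal Z^s(L)=\Big\{p:[-1,1]\to[0,1]\ :\ \sum_kd_kp_k^2(1+k)^{2s}\le L^2\Big\}.$$
When $2s>d-1$, envelopes are taken continuous. Suprema over $p$ range over $\mathcal Z^s(L)$.

### 2.1 Integral operator spectrum estimation under any latitude law

Put $\sigma^2=\mathbb E(1-r_i^2)$ and $n_e=n\sigma^2$. Define
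$$\rho(x)=\begin{cases}x^{-2s/(d-1)}&\text{if }2s<d-1,\\ x^{-1}\log x&\text{if }2s=d-1,\\ x^{-1}&\text{if }2s>d-1.\end{cases}$$

**Theorem 1.** *Let $s>0$. There are $c,C>0$, depending only on $d,s,L$, such that the following holds for every latitude law with $n_e\ge2$.*

*(a)* $\ c\,(n_e^{-1}+n^{-2s/(d-1)})\le\sup_p\mathbb E\,\delta_2^2(\lambda(p),\lambda(T_n))\le C\rho(n_e)$.

*(b) For $R=\lfloor n^{1/(2s+d-1)}\rfloor$,*
$$\sup_p\mathbb E\,\delta_2^2(\lambda(p),\lambda^R(\widehat T_n))\le C\big(\rho(n_e)+n^{-2s/(2s+d-1)}\big).$$
*If $\sigma\le c$, the left side is at least $c/n_e$ for every choice of $R$.*

**Remark.** Every latitude density has $\sigma>0$. In the setting of [8], part (a) therefore replaces the exponent $2s/(2s+d-1)$ by the sharp exponent $\min\{1,2s/(d-1)\}$. Part (b) removes the logarithm from (1).

### 2.2 The minimax rate

**Assumption B.** The step length satisfies $\arccos r_i\le h$ almost surely and $\mathbb E(\arccos r_i)^2\ge\beta h^2$, where $\beta>0$ is fixed.

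This covers the walks of [8, Section 7.2], which jump uniformly in a cap of radius $h$. The value of $h$ may depend on $n$. Put
$$\varepsilon^2=\min\Big\{\frac1n,\ \Big(\frac{h^2}{n}\Big)^{s/(s+1)}\Big\}.$$

**Theorem 2.** *There is a constant $C_d$ with the following property. Let $\alpha\in(0,1/2)$, $s\ge C_d/\alpha$ and $\xi\in(0,1/s]$. Suppose that $n\ge n_0(d,s,L,\alpha,\beta,\xi)$ and that Assumption B holds with $n^{\alpha-1/2}\le h\le1/2$.*

*(a) There are estimators $\widehat\lambda$ and $\widehat p$, depending only on $A,d,s,h,\xi$, such that*
$$\sup_p\mathbb E\,\delta_2^2(\lambda(p),\widehat\lambda)\le n^{5\xi}\varepsilon^2,\qquad \sup_p\mathbb E\|\widehat p-p\|_2^2\le n^{C_d/s}\,\frac{h^2}{n}.$$

*(b) Every estimator $\widehat\lambda$, even one that knows the latitude law, satisfies*
$$\sup_p\mathbb E\,\delta_2^2(\lambda(p),\widehat\lambda)\ge c\,\varepsilon^2/\log^3n,$$
*with $c=c(d)>0$. For independent uniform latent points, the same bound holds with $\varepsilon^2=1/n$.*

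**Remarks.**

- Since $\xi$ is arbitrarily small, the minimax rate is $n^{o(1)}\varepsilon^2$. Its exponent does not involve $d$. It is polynomially smaller than (1) even for fixed $h$.
- Once $h<n^{-1/(2s)}$, slower mixing improves the rate. For example, take $h=n^{-1/4}$. The eigenvalues of $\widehat T_n$ have risk at least of order $n^{-1/2}$, and independent points allow nothing better than $n^{-1+o(1)}$. The minimax risk is $n^{-\frac32\frac{s}{s+1}+o(1)}$.
- The $L^2$ bound also covers envelopes that their spectrum does not determine, such as those in [8, Section 2.3].

### 2.3 Construction of the estimator

Averaging consecutive rows and columns of $A$ reduces the noise. Two errors remain: the averaging blurs the kernel, and the walk visits the sphere unevenly. Both are proportional to
$$\Lambda=\|p-p_0\|_2 .$$
For small $\Lambda$ the uneven visits are harmless, and a filter in time removes the blur. For larger $\Lambda$ we recover the positions and correct both errors directly.

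Set
$$\tau=h/\sqrt n,\qquad R=\lceil\varepsilon^{-1/s}\rceil,\qquad D=\lceil n^{10/s}\rceil,\qquad J=\lceil4/\xi\rceil .$$
Then $R\le D$ and $n^{\alpha-1}\le\tau\le\varepsilon\le D\tau$. The constants $C_0,C_1,C_2,C_d$ depend only on $d$ and are chosen large, in that order.

For $1\le m\le2h^{-2}$, form $N=2\lfloor n/(2m)\rfloor$ consecutive blocks of $m$ nodes. Let $\bar A_{ab}$ be the average of $A_{ij}$ over $i$ in block $a$ and $j$ in block $b$. Put
$$\eta=h\sqrt{m-1},\qquad \omega=(nm)^{-1/2},\qquad \vartheta_m=\frac1{m^2}\sum_{i,j\le m}|i-j|=\frac{m^2-1}{3m}.$$
Here $\eta$ measures the spatial extent of a block and $\omega$ the noise level.

**Step 1: filtered eigenvalues.** Take $m=\max\{1,\lfloor(hRn^\xi)^{-2}\rfloor\}$. Consider the matrices $(\iint q\,d\nu'_a\,d\nu'_b)_{a,b\le N}$, where $q$ is a polynomial of degree at most $R$ with $\|q\|_2\le1$, and each $\nu'_a$ is a probability on $\mathbb S$ with at most $J^d$ atoms. Discretizing the $O(N+R)$ parameters gives an entrywise $n^{-2}$-net $\mathcal N$ of this set, with $\log|\mathcal N|=O((N+R)\log n)$. Let $\widehat M\in\mathcal N$ minimize $\|\bar A-\widehat M\|_F$.

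If $m=1$, put $F=I$. Otherwise put $F=\sum_{t=1}^Jc_tS^t$, where $(Sv)_a=v_{a+1}$ is the cyclic shift and
$$\sum_{t=1}^J\frac{c_t}{m^2}\sum_{i,j\le m}f\Big(t+\frac{j-i}m\Big)=f(0)\quad\text{for all polynomials $f$ of degree less than $J$.}\tag{2}$$
On these polynomials, averaging over the shifts $(j-i)/m$ is a unit triangular map with bounded entries. Lagrange interpolation therefore provides such $c_t$, bounded in terms of $J$ alone.

With $H=I-\mathbf 1\mathbf 1^\top/N$, define
$$\widehat p_0=\mathbf 1^\top\widehat M\mathbf 1/N^2,\qquad \widehat\Lambda=\|H\widehat MH\|_F/N .$$
Let $\widehat\lambda^{\rm fil}$ consist of $\widehat p_0$ and the real parts of the eigenvalues of $FH\widehat MH/N$.

**Step 2: positions and regression.** Call a finite sequence $y=(y_a)$ in $\mathbb S$ *admissible* if:

- consecutive terms are at geodesic distance at most $1$;
- its empirical measure is within Wasserstein-1 distance $\delta=D^{-C_0}$ of $\mu$.

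An admissible sequence of length $N'$ carries *cubature weights*, defined as follows. Let $\Phi$ stack the harmonics of degree at most $6D$. The average $G$ of the matrices $\Phi(y_a)\Phi(y_a)^\top$ is close to $I$ when $C_0$ is large. Put
$$W=\Phi^\top G^{-1}\!\int\Phi\,d\mu,\qquad w_a=W(y_a)/N'.$$
Then $1/2\le W\le3/2$, and $\sum_aw_af(y_a)=\int f\,d\mu$ for every polynomial $f$ of degree at most $6D$. The weights do not change under a common orthogonal map of the $y_a$.

For a given $m$, let $\mathcal I_1$ and $\mathcal I_0$ be the sets of odd and even blocks, and let $N'=N/2$.

1. Put $A_0=(\bar A_{ab})_{a,b\in\mathcal I_0}/N'$. Let $B$ invert $A_0$ on the eigenvalues of modulus above $2\omega\log n$ and vanish on the others. For $a,a'\in\mathcal I_1$, put $z_a=(\bar A_{ab})_{b\in\mathcal I_0}/\sqrt{N'}$ and $\widetilde M_{aa'}=z_a^\top Bz_{a'}$.
2. Minimize $\max_{a,b\in\mathcal I_1}|\widetilde M_{ab}-q(y_a,y_b)|$ over admissible $(y_a)_{a\in\mathcal I_1}$ and polynomials $q$ of degree at most $D$ with $\|q\|_2\le1$.
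3. With the weights of the minimizing sequence $y$, let $\widehat p^{(m)}$ be the polynomial with coefficients
$$\widehat p^{(m)}_k=\sum_{a,b\in\mathcal I_1}w_aw_b\bar A_{ab}\,g_k(y_a,y_b),\qquad k\le D.$$

**Step 3: selection.** If $\widehat\Lambda\le D^{C_2}\tau$, return $\widehat\lambda=\widehat\lambda^{\rm fil}$ and the constant function $\widehat p=\widehat p_0$. Otherwise put $\zeta=\tau/\widehat\Lambda$ and $m=\lceil\zeta^{4/5}/h^2\rceil$, and return
$$\widehat p=\frac{\vartheta_{2m}\widehat p^{(m)}-\vartheta_m\widehat p^{(2m)}}{\vartheta_{2m}-\vartheta_m},\qquad \widehat\lambda=\lambda(\widehat p).\tag{3}$$
An output that is undefined or has norm above $2$ is replaced by zero.

### 2.4 Theoretical guarantees

Under the hypotheses of Theorem 2, we write $x\preceq y$ if $x\le D^Cy$ for large $n$, with $C$ depending only on $d$. We write $\widetilde O(y)$ for a quantity of norm $\preceq y$. This notation absorbs constants and logarithms. On polynomials of degree $O(D)$, the $L^2$, uniform and $C^4$ norms agree up to such factors. For any prescribed $C$, taking $C_d$ large ensures $D^C\le n^{\alpha/d}$.

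"With high probability" (w.h.p.) means with failure probability eventually below every fixed power of $1/n$. Polynomially many such events may be intersected.

We may assume that $p\in\mathcal Z^s(2L)$ is a polynomial of degree at most $D$. Indeed,
$$\|p-p_{\le D}\|_\infty\le\sum_{k>D}d_k|p_k|=O(D^{(d-1)/2-s})\le n^{-4}.$$
So $(p_{\le D}+n^{-4})/(1+2n^{-4})$ is an envelope within $2n^{-4}$ of $p$. Substituting it for $p$ changes the law of $A$ by at most $n^{-2}\le\tau^2$ in total variation, and our losses are bounded.

**Proposition 1.** *Put $\varepsilon'=n^{2\xi}\varepsilon$. W.h.p., $\widehat\Lambda=(1+o(1))\Lambda+O(\varepsilon')$ and*
$$|\widehat p_0-p_0|+\delta_2(\lambda(p),\widehat\lambda^{\rm fil})\le O(\varepsilon')+\widetilde O(\Lambda n^{-\alpha}).$$

**Proposition 2.** *W.h.p., for every $m$ with $\eta+\omega/\Lambda\le D^{-C_1}$ and every $k\le D$,*
$$\widehat p_k^{(m)}=p_k-\vartheta_m\,p_k\,g_k'(1)\,(1-\mathbb Er_i)+\widetilde O\big(\Lambda\eta^3+\omega^2/\Lambda+1/n\big).$$

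*Proof of Theorem 2(a).* Work on the events of both propositions, and note that $\varepsilon'\le D^2\tau$.

If $\widehat\Lambda\le D^{C_2}\tau$, then $\Lambda\le2D^{C_2}\tau$. For $C_d$ large, the last term in Proposition 1 is at most $\tau$. Hence $\delta_2(\lambda(p),\widehat\lambda)=O(\varepsilon')$ and $\|\widehat p-p\|_2\le3D^{C_2}\tau$.

Otherwise $\Lambda=(1+o(1))\widehat\Lambda$ and $\zeta\le D^{-C_2}$. Since $\vartheta_1=0$, formula (3) uses the block length $2m$ only when $m\ge2$. Each length that it uses therefore satisfies
$$\eta\le2\zeta^{2/5},\qquad \omega\le\tau\zeta^{-2/5},\qquad \omega/\Lambda\le2\zeta^{3/5}.$$
So Proposition 2 applies when $C_2$ is large. The combination (3) cancels the term proportional to $\vartheta_m$. Its coefficients are bounded because $\vartheta_{2m}\ge2\vartheta_m$. Thus
$$\|\widehat p-p\|_2\preceq\tau\zeta^{1/5}+\tau n^{-\alpha},$$
which gives $\|\widehat p-p\|_2\le\tau$ for $C_2$ and $C_d$ large.

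The exceptional events contribute $O(n^{-2})$ to both risks. ∎

## 3 Discussion

**Influence of the mixing time.** The walk needs about $h^{-2}$ steps to mix. For smooth envelopes, this multiplies the risk $1/n$ of $\lambda(T_n)$ by $h^{-2}$. It divides the minimax risk by almost the same factor when $s$ is large. Some lower bound on $h$ is necessary: if $nh^2\to0$, the path stays in a small cap with probability tending to one, and the values of $p$ on $[-1,0]$ are never sampled.

**Concluding remarks.** Theorem 1 holds for all $s>0$, but Theorem 2 requires $s\ge C_d/\alpha$, and we have not optimized $C_d$. Its estimator uses $h$ and $s$, and we do not claim that its two minimizations run in polynomial time. The dependence on $h$ for rough envelopes, adaptation to $h$, and the exact $L^2$ exponent are not settled here.

# Appendix

**Guidelines for the Appendix.** Section A studies the walk, and Section B proves the upper bounds of Theorem 1. Section C proves Proposition 1. Section D establishes a rigidity lemma, from which Section E derives Proposition 2. Section F proves all the lower bounds.

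Throughout, $\Phi$ stacks the harmonics up to the degree under consideration, and $\Theta$ is the diagonal matrix of the corresponding eigenvalues.

## A Properties of the Markov chain

By the Funk–Hecke formula, the transition operator $P$ acts on harmonics of degree $k$ as multiplication by $\phi_k=\mathbb Eg_k(r_i)$. In particular, the absolute spectral gap takes the value $1$ stated in [8, Appendix B.3] only if $\phi_k=0$ for all $k\ge1$. We do not use that statement.

Bernstein's inequality for trigonometric polynomials gives
$$1-g_k(\cos\theta)\le\frac{k^2\theta^2}2,\qquad 1-g_k(\cos\theta)=\frac{k(k+d-2)}{2(d-1)}\theta^2+O(k^4\theta^4).\tag{4}$$

**Lemma 1.** *There are $c,C>0$ depending only on $d$ such that, for $k\ge1$ and $j\ge0$,*
$$1-|g_k(t)|\ge c(1-t^2),\qquad|\phi_k|\le1-c\sigma^2,\qquad\sup_x\|P^j(x,\cdot)-\mu\|_{TV}\le Ce^{-c\sigma^2j}.$$

*Proof.* Laplace's formula states that $g_k(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,V)^k$, where $V$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. By Jensen's inequality,
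$$|g_k(t)|\le\mathbb Ee^{-k(1-t^2)(1-V^2)/2}\le\big(\mathbb Ee^{-k(1-V^2)/2}\big)^{1-t^2}\le(1+k)^{-c(1-t^2)}.$$
The last step holds because the inner expectation is less than $1$ and is $O(k^{-1/2})$. This gives the first two claims.

Now condition on the $j$ step lengths, and let $Z=\sum_i(1-r_i^2)$. The $\chi^2$ divergence from $\mu$ of the law of the endpoint is
$$\sum_{k\ge1}d_k\prod_ig_k(r_i)^2\le\sum_{k\ge1}d_k(1+k)^{-2cZ}.$$
This is $O(4^{-cZ})$ when $2cZ\ge d$. So the conditional total variation distance is $O(2^{-cZ})$ for every $Z$. Finally $\mathbb E2^{-cZ}\le(1-c'\sigma^2)^j$. ∎

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be adapted to $(\mathcal F_j)$, with $\mathcal F_j$ trivial for $j\le0$. Suppose that $|Z_j|\le B$ and $|\mathbb E[Z_j\mid\mathcal F_{j-\ell}]|\le B/N$. Then, for $t\ge1$,*
$$\mathbb P\Big(\Big|\sum_jZ_j\Big|>5B\sqrt{N\ell t}\Big)\le2\ell e^{-t}.$$

*Proof.* The case $\ell>N$ is trivial. Otherwise subtract the conditional means and apply Azuma's inequality in each residue class modulo $\ell$. Each class has at most $2N/\ell$ terms. ∎

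For the next lemma we assume the hypotheses of Theorem 2. Let $\nu_a$ be the empirical measure of block $a$, let $X_a^\circ$ be its first point, and let $\bar x_a=\int z\,d\nu_a(z)$. Put
$$\Phi(\nu_a)=\int\Phi\,d\nu_a,\qquad V_a=1-|\bar x_a|^2,\qquad\bar\phi_k(t)=\frac1{m^2}\sum_{i,j\le m}\phi_k^{|tm+j-i|}.$$

**Lemma 3.** *W.h.p., the following hold for all $m\le2h^{-2}$ and harmonics of degree at most $6D$.*

1. *Every block has diameter at most $\eta\log n$.*
2. *For $0\le t\le J$, with cyclic indices, $N^{-1}\sum_a\Phi(\nu_a)\Phi(\nu_{a+t})^\top=\operatorname{diag}(\bar\phi_k(t))+\widetilde O(n^{-\alpha})$. For $t=0$, the same holds for the average over $\mathcal I_0$.*
3. *The empirical measure of $(X_a^\circ)_{a\in\mathcal I_1}$ is at Wasserstein distance $\widetilde O(n^{-\alpha/d})$ from $\mu$.*
4. *$\mathbb EV_a=(1-\phi_1)\vartheta_m+O(\eta^4)$, and $N^{-1}\sum_{a\in\mathcal I_1}\Phi(X_a^\circ)(V_a-\mathbb EV_a)=\widetilde O(\eta^3)$.*

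*Proof.* (1) The vectors $X_{i+1}-\phi_1X_i$ are martingale differences bounded by $2h$. The drift within a block is at most $(m-1)(1-\phi_1)\le\eta^2/2\le\eta$. Apply Azuma's inequality.

(2) Apply Lemma 2 to each centered entry, with $\ell=J+1+\lceil\log^2n/(mh^2)\rceil$. Lemma 1 gives its hypothesis, since $\sigma\asymp h$. We have $\ell/N\preceq1/(nh^2)\le n^{-2\alpha}$. The terms that wrap around contribute $\widetilde O(1/N)$.

(3) Partition $\mathbb S$ into $O(n^{\alpha(d-1)/d})$ cells of diameter at most $n^{-\alpha/d}$. As in (2), the empirical mass of each cell differs from its $\mu$-mass by $\widetilde O(n^{-\alpha})$.

(4) Everything vanishes for $m=1$, so let $m\ge2$. The first claim follows from $\mathbb EV_a=m^{-2}\sum_{i,j}(1-\phi_1^{|i-j|})$. By isotropy, $V_a$ is independent of the path up to and including $X_a^\circ$. By (1) we may truncate $V_a$ at $\eta^2\log^2n$, with a negligible change of its mean. Azuma's inequality then gives the bound $\widetilde O(\eta^2N^{-1/2})$. Finally $1/N=O(m/n)=O(\eta^2)$. ∎

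## B Proof of the upper bounds of Theorem 1

**Lemma 4** (Kahan [12]). *If $M$ is symmetric and $M'$ is any matrix of the same size, then $\delta_2(\lambda(M),\operatorname{Re}\lambda(M'))\le\sqrt2\,\|M-M'\|_F$.*

*Proof.* Work in a unitary basis in which $M'$ is upper triangular, with diagonal part $\Delta$. Then
$$\|M-\operatorname{Re}\Delta\|_F^2\le\sum_i|M_{ii}-M'_{ii}|^2+2\sum_{i>j}|M_{ij}|^2\le2\|M-M'\|_F^2.$$
Conclude with the Hoffman–Wielandt inequality. ∎

**The kernel matrix.** Let $K=\lceil n_e^{1/(d-1)}\rceil$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $q=\sum_k\chi(k/K)d_kp_kg_k$. Smooth truncation is bounded in the uniform norm [6, Theorem 2.6.3], so $\|q\|_\infty\le C$. Also $\|p-q\|_2\le LK^{-s}$.

Let $T_n'$ be the kernel matrix of $q$. The total variation bound of Lemma 1 gives
$$\mathbb E\|T_n-T_n'\|_F^2\le\|p-q\|_2^2+\frac C{n^2}\sum_{i,j}e^{-c\sigma^2|i-j|}\le L^2K^{-2s}+\frac C{n_e}.\tag{5}$$

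Write $T_n'=\Psi\Theta\Psi^\top$, where $\Psi$ has rows $\Phi(X_i)^\top/\sqrt n$ and $\Theta$ holds the eigenvalues of $q$. Put $E=\Psi^\top\Psi-I$. The nonzero eigenvalues of $T'_n$ are those of
$$\Theta+\operatorname{sign}(\Theta)\,|\Theta|^{1/2}E\,|\Theta|^{1/2}.$$
Lemma 4 yields $\delta_2^2(\lambda(q),\lambda(T_n'))\le2\sum_{u,v}|\Theta_{uu}\Theta_{vv}|E_{uv}^2$.

Let $f_u$ denote the coordinates of $\Phi$. The spectral gap in Lemma 1 gives $\mathbb EE_{uv}^2\le Cn_e^{-1}\int f_u^2f_v^2\,d\mu$. Since $|\Phi_k|^2=d_k$, we obtain
$$\mathbb E\,\delta_2^2(\lambda(q),\lambda(T_n'))\le\frac C{n_e}\Big(\sum_{k\le2K}d_k|p_k|\Big)^2\le\frac{CL^2}{n_e}\sum_{k\le2K}(1+k)^{d-2-2s}\le C\rho(n_e).$$
Together with (5) and the Hoffman–Wielandt inequality, this proves the upper bound in (a).

**The adjacency matrix.** Let $e=\|\widehat T_n-T_n\|$. The standard norm bound for matrices with bounded independent entries gives $\mathbb Ee^2\le C/n$. Weyl's inequality pairs the eigenvalues of the two matrices with differences at most $e$. Selecting the $\widetilde R$ largest according to $\widehat T_n$ instead of $T_n$ exchanges at most $\widetilde R$ pairs of eigenvalues of $T_n$, whose moduli differ by at most $2e$. Hence
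$$\delta_2(\lambda^R(\widehat T_n),\lambda(T_n))\le3\sqrt{\widetilde R}\,e+\delta_2(\lambda(T_n),\lambda(p_{\le R})).$$
The last term is at most $\delta_2(\lambda(T_n),\lambda(p))+LR^{-s}$. Since $\widetilde R=O(R^{d-1})$, the upper bound in (b) follows. ∎

## C Proof of Proposition 1

Let $M_{ab}=\iint p\,d\nu_a\,d\nu_b$. For any block length, conditionally on the path,
$$\bar A=M-\frac{p(1)}mI+\Xi.\tag{6}$$
The entries of $\Xi$ on and above the diagonal are independent, centered and sub-Gaussian with scale $O(1/m)$. We work on the event of Lemma 3.

For the block length of Step 1, we have $R\eta\le n^{-\xi}$ and
$$\omega^2\le\min\{1/n,\ 2n^{2\xi}R^2\tau^2\}=O(n^{2\xi}\varepsilon^2).$$

**Least squares.** Define $M^R$ like $M$, with $p_{\le R}$ in place of $p$. Let $\Psi$ have rows $\Phi(\nu_a)^\top/\sqrt N$. Lemma 3(2) gives $\|\Psi\|^2\le2$, so
$$\|M-M^R\|_F/N\le2\|p-p_{\le R}\|_2=O(\varepsilon).$$

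By Carathéodory's theorem, there is a probability $\nu_a'$ on at most $J^d$ points of block $a$ whose moments of degree less than $J$ equal those of $\nu_a$. Extend each harmonic $f$ of degree at most $R$ homogeneously. By Kellogg's inequality, its $J$-th directional derivatives on the unit ball are bounded by $R^J\|f\|_\infty$. Taylor's formula gives
$$|\Phi(\nu_a)-\Phi(\nu_a')|\preceq(R\eta\log n)^J\preceq n^{-4}.$$
Thus some $M^*\in\mathcal N$, depending only on the path, is within $2n^{-2}$ of $M^R$ entrywise.

Since $R\le N$, a union bound shows that w.h.p.
$$\langle\Xi,Z-M^*\rangle\le\|Z-M^*\|_F\,\frac{\sqrt N\log n}m\quad\text{for all }Z\in\mathcal N.$$
With $M'=\bar A-\Xi$, the minimality of $\widehat M$ gives
$$\|\widehat M-M'\|_F^2\le\|M^*-M'\|_F^2+2\langle\Xi,\widehat M-M^*\rangle.$$
Therefore $\|\widehat M-M'\|_F\le\|M^*-M'\|_F+2\sqrt N\log n/m$. We conclude that
$$\|\widehat M-M^R\|_F/N=O(\varepsilon+\omega\log n)\le\varepsilon'.\tag{7}$$

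**Centering.** From now on, restrict $\Psi$ and $\Theta$ to the degrees $1,\dots,R$, and put $\Psi_c=H\Psi$. Then $HM^RH/N=\Psi_c\Theta\Psi_c^\top$.

Lemma 3(2) gives $\Psi^\top\mathbf 1/\sqrt N=\widetilde O(n^{-\alpha})$, so $\Psi_c=\Psi+\widetilde O(n^{-\alpha})$. By (4), $\bar\phi_k(0)=1-O(R^2\eta^2)$ for $k\le R$. Hence $\Psi_c^\top\Psi_c=I+o(1)$. With (7), this proves the claims on $\widehat\Lambda$ and $\widehat p_0$.

**Removing the blur.** Suppose $m\ge2$ and $k\le R$. By (4), $\phi_k=e^{-x/m}$ for some $0\le x\le n^{-2\xi}$. Applying (2) to the Taylor polynomial of $t\mapsto e^{-xt}$ gives
$$\sum_tc_t\bar\phi_k(t)=1+O(x^J)=1+O(n^{-8}).$$
By Lemma 3(2),
$$G:=\Psi_c^\top F\Psi_c=I+\widetilde O(n^{-\alpha}).$$
This also holds for $m=1$, because then $\bar\phi_k(0)=1$.

Put $U=F\Psi_cG^{-1}$. Then $\Psi_c^\top U=I$, $\|U\|=O(1)$ and
$$\|FH\widehat MH/N-U\Theta\Psi_c^\top\|_F\le O(\varepsilon')+\widetilde O(\Lambda n^{-\alpha}).$$
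Let the columns of $Q$ be an orthonormal basis of $\ker\Psi_c^\top$. The matrices
$$Z=(U\ \ Q),\qquad Z^{-1}=\begin{pmatrix}\Psi_c^\top\\Q^\top(I-U\Psi_c^\top)\end{pmatrix}$$
have bounded norms, and $Z^{-1}U\Theta\Psi_c^\top Z=\operatorname{diag}(\Theta,0)$. Apply Lemma 4 after conjugating by $Z$. Adding the error of $\widehat p_0$ and the truncation error $O(\varepsilon)$ completes the proof. ∎

## D Rigidity of the latent positions

**Lemma 5.** *Let $C_0$ be large enough. Let $x,y$ be admissible sequences of the same length, and let $p,q$ be polynomials of degree at most $D$. Suppose that $\Lambda=\|p-p_0\|_2>0$ and*
$$\max_{a,b}|p(x_a,x_b)-q(y_a,y_b)|\le e\Lambda\quad\text{with }e\le\delta.$$
*Then, for some orthogonal matrix $U$, the average of $|Uy_a-x_a|^2$ is $\widetilde O(e^2)$.*

*Proof.* The exponents hidden in $\preceq$ below do not depend on $C_0$. Put $\kappa=\delta^{1/(2d+1)}$. Subtract $p_0$ from both polynomials and rescale them, so that $p_0=0$ and $\Lambda=1$.

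Admissibility has two consequences. First, the empirical average of a polynomial $f$ of degree $O(D)$ differs from its integral by $\widetilde O(\delta\|f\|_\infty)$. Applied to $p,q,p^2,q^2$, this gives $\|q\|_2=1+\widetilde O(\delta)$ and $q_0=\widetilde O(\delta)$. Second, every cap of radius $t\in[\kappa^2,\pi]$ contains a fraction at least $ct^{d-1}$ of the points. To see this, integrate the Lipschitz function $(t-\operatorname{dist}(\cdot,z))_+$.

**Step 1: a coarse alignment.** Let $\theta_{ab}$ and $\theta'_{ab}$ be the geodesic distances within $x$ and within $y$. For points $z,z'$ at distance $\theta$, define
$$\Gamma_p(\theta)=\int\big(p(z,\cdot)-p(z',\cdot)\big)^2d\mu=2\sum_{k\ge1}d_kp_k^2\big(1-g_k(\cos\theta)\big).$$
Comparing empirical averages gives
$$\Gamma_p(\theta_{ab})=\Gamma_q(\theta'_{ab})+\widetilde O(\delta).\tag{8}$$
By Lemma 1 and (4),
$$\Gamma_p(\theta)\ge c\sin^2\theta,\qquad\Gamma_p(\theta)=\gamma_p\theta^2+\widetilde O(\theta^4),\qquad\gamma_p=\sum_kd_kp_k^2\frac{k(k+d-2)}{d-1},$$
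with $1/2\le\gamma_p\preceq1$. For $\theta\le1/D$ we have $g_k(\cos\theta)\ge0$ for all $k\le D$, so $\Gamma_p(\theta)\le\Gamma_p(\pi-\theta)$. The same facts hold for $q$. Since this step is symmetric in $x$ and $y$, we assume $\gamma_p\le\gamma_q$.

If $\theta_{ab}\le2\kappa$, then (8) gives $\sin\theta'_{ab}\preceq\kappa$. For $z\in\mathbb S$, normalize the matrix
$$\sum_a\big(\kappa-\operatorname{dist}(z,x_a)\big)_+\,y_ay_a^\top$$
to have trace one. The result is continuous in $z$. It is within $\widetilde O(\kappa)$ of $y_ay_a^\top$ whenever $\operatorname{dist}(z,x_a)\le\kappa$. Its top eigenline therefore defines a continuous map from $\mathbb S$ to projective space.

Since $d\ge3$, the sphere is simply connected, and this map lifts to a continuous $\psi:\mathbb S\to\mathbb S$. The cap of radius $\kappa$ around $x_a$ is connected. On it, $\psi=s_ay_a+\widetilde O(\kappa)$ for a single sign $s_a$.

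Let $\theta''_{ab}$ be the distance between $s_ay_a$ and $s_by_b$. If $\theta_{ab}\le\kappa$, then $\theta''_{ab}\preceq\kappa$. As $\theta'_{ab}\in\{\theta''_{ab},\pi-\theta''_{ab}\}$, we get $\Gamma_q(\theta''_{ab})\le\Gamma_q(\theta'_{ab})$. Then (8) and $\gamma_p\le\gamma_q$ give
$$\theta''_{ab}\le\theta_{ab}+\widetilde O(\kappa^2).$$
For an arbitrary pair, cut a shortest geodesic from $x_a$ to $x_b$ into $O(1/\kappa)$ arcs of length at most $\kappa/2$. Move each cut point by at most $\kappa^2$ to a term of $x$. Summing over the arcs gives
$$\theta''_{ab}\le\theta_{ab}+\kappa'\quad\text{for all }a,b,\qquad\text{where }\kappa\le\kappa'\preceq\kappa.\tag{9}$$

For consecutive indices we have $\theta''_{ab}\le1+\kappa'$ and $\theta'_{ab}\le1$. These two distances cannot sum to $\pi$. So all the signs agree, and $\theta''=\theta'$.

By equidistribution, the average of $\theta_{ab}-\theta'_{ab}$ is at most $4\delta$. Suppose that its maximum $t$ is at least $8\kappa'$. By (9), the difference remains at least $t/2$ when both points of a maximizing pair of $x$ move by at most $t/16$. Hence $ct^{2d-1}\le\kappa'+4\delta$. In all cases,
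$$\max_{a,b}|\theta_{ab}-\theta'_{ab}|\preceq\kappa^{1/(2d)}.$$

Choose $d$ terms of $x$ within $\kappa^2$ of the standard basis. The corresponding terms of $y$ are nearly orthonormal. Polar decomposition, followed by a comparison of inner products with these terms, gives an orthogonal $U$ with
$$\max_a|Uy_a-x_a|\preceq\kappa^{1/(2d)}.\tag{10}$$

**Step 2: linearization.** Let $w$ be the cubature weights of $x$. We use $\|\cdot\|_w$ for the weighted norms on single indices and on pairs.

Replace $U$ by a minimizer of $\sum_aw_a|Uy_a-x_a|^2$. Since $y$ is equidistributed, this changes $U$ by $\widetilde O(\kappa^{1/(2d)})$, so (10) still holds. Put $u_a=Uy_a-x_a$, and let $v_a=u_a+\frac12|u_a|^2x_a$ be its tangent part. The first-order condition on $U$ says that $\sum_aw_av_ax_a^\top$ is symmetric.

Define
$$(\mathcal Lv)_{ab}=q'(x_a,x_b)\big(\langle v_a,x_b\rangle+\langle x_a,v_b\rangle\big).$$
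Taylor's formula gives
$$q(y_a,y_b)-p(x_a,x_b)=(q-p)(x_a,x_b)+(\mathcal Lv)_{ab}+\widetilde O(|u_a|^2+|u_b|^2).$$
The first two terms on the right are orthogonal for $\|\cdot\|_w$. Indeed, with $f=(q-p)q'$, the vector
$$\sum_bw_bf(x_a,x_b)x_b=\int f(x_a,z)\,z\,d\mu(z)$$
is parallel to $x_a$, hence orthogonal to $v_a$. It follows that
$$\|\mathcal Lv\|_w\le e+\widetilde O(\kappa^{1/(2d)}\|u\|_w).$$
Step 3 shows that $\|v\|_w\preceq\|\mathcal Lv\|_w$. Since $\|u\|_w\le2\|v\|_w$, the remainder is absorbed for $C_0$ large, and $\|u\|_w\preceq e$ as required.

**Step 3: coercivity of $\mathcal L$.** Expanding the square and using the cubature gives
$$\|\mathcal Lv\|_w^2=2\gamma_q\|v\|_w^2+2\sum_{a,b}w_aw_b\,v_a^\top G(x_a,x_b)v_b,$$
where
$$G(z,z')=q'(t)^2(z'-tz)(z-tz')^\top,\qquad t=\langle z,z'\rangle.$$

Let $\mathcal V$ be the space of tangent polynomial vector fields of degree at most $2D+1$. On $\mathcal V$, the weighted norm equals the $L^2(\mu)$ norm. Let $\bar v\in\mathcal V$ be the weighted orthogonal projection of $v$. The columns of $G(\cdot,z')$ belong to $\mathcal V$, and $G(z,z')^\top=G(z',z)$. So the double sum depends only on $\bar v$. Exactness up to degree $4D+2\le6D$ gives
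$$\|\mathcal Lv\|_w^2=2\gamma_q\|v-\bar v\|_w^2+Q_q,\qquad Q_q=\iint q'(z,z')^2\big(\langle\bar v(z),z'\rangle+\langle z,\bar v(z')\rangle\big)^2d\mu\,d\mu.$$
It remains to prove that $\int|\bar v|^2d\mu\preceq Q_q$.

Generate $(z,z')$ as $(c(\varphi),c(\varphi+\theta))$. Here $c$ is a uniformly random unit-speed great circle, $\varphi$ is uniform, and $\theta\in[0,\pi]$ has density proportional to $\sin^{d-2}\theta$, all independent. With $f(\varphi)=\langle\bar v(c(\varphi)),c'(\varphi)\rangle$,
$$\langle\bar v(z),z'\rangle+\langle z,\bar v(z')\rangle=\sin\theta\,\big(f(\varphi)-f(\varphi+\theta)\big).$$
Parseval's identity gives
$$Q_q=\sum_{j\ne0}\mathbb E|\hat f(j)|^2\int_0^\pi|1-e^{\mathrm ij\theta}|^2\,\Omega(\theta)\,d\theta,$$
where $\Omega(\theta)$ is $q'(\cos\theta)^2\sin^2\theta$ times the density of $\theta$.

We have $\int\Omega=(d-1)\gamma_q\ge1$ and $\|\Omega\|_\infty\preceq1$. For every $j\ne0$, the set where $|1-e^{\mathrm ij\theta}|\le t$ has length $O(t)$, uniformly in $j$. Each integral in the series is therefore at least $D^{-C}$. For the polynomial $\mathrm{id}(t)=t$, each of these integrals is at most $4$. Thus $Q_{\rm id}\preceq Q_q$.

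Finally, a direct expansion gives
$$Q_{\rm id}=\frac2d\int|\bar v|^2d\mu+2\operatorname{tr}(\Sigma^2),\qquad\Sigma=\int\bar v(z)z^\top d\mu(z).$$
For skew-symmetric $Z$, the field $z\mapsto Zz$ lies in $\mathcal V$. It is orthogonal to $v$ by the first-order condition, and hence to $\bar v$. So $\Sigma$ is symmetric and $\operatorname{tr}(\Sigma^2)\ge0$. ∎

## E Proof of Proposition 2

Fix $m$ as in the statement, and put $u=\eta^2+\omega/\Lambda$. We work on the event of Lemma 3. Here $\Phi$ and $\Theta$ cover the degrees $0,\dots,D$.

**Entrywise estimation.** Let $\Psi$ have rows $\Phi(\nu_b)^\top/\sqrt{N'}$, $b\in\mathcal I_0$. Put $M_0=\Psi\Theta\Psi^\top$ and $E=A_0-M_0$. By (6), $\|E\|\le\omega\log n$ w.h.p. Weyl's inequality then shows that $B$ has rank at most $\widetilde D$. Writing $M_0=A_0-E$, we also get
$$\|B\|\le(2\omega\log n)^{-1},\qquad\|BM_0\|\le3/2,\qquad\|M_0BM_0-M_0\|\le6\omega\log n.$$

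By Lemma 3(2) and (4), the eigenvalues of $\Psi^\top\Psi$ exceed $1/2$. For $a\in\mathcal I_1$, put $f_a=\Psi(\Psi^\top\Psi)^{-1}\Phi(\nu_a)$. Then
$$|f_a|\preceq1,\qquad M_{ab}=f_a^\top M_0f_b,\qquad z_a=M_0f_a+e_a.$$
Given the path, $e_a$ is independent of $A_0$ and has independent centered sub-Gaussian entries of scale $O(\omega)$. Its projection on the range of $B$ is therefore $\widetilde O(\omega)$ w.h.p. Expanding $z_a^\top Bz_b$ gives
$$\max_{a,b\in\mathcal I_1}|\widetilde M_{ab}-M_{ab}|\preceq\omega.$$

**Positions.** Let $x_a=\bar x_a/|\bar x_a|$. Taylor's formula at $\bar x_a$, together with $|x_a-\bar x_a|\le V_a\preceq\eta^2$, gives
$$\Phi(\nu_a)=\Phi(x_a)+\widetilde O(\eta^2).$$
The constant coordinate is exact, so $M_{ab}=p(x_a,x_b)+\widetilde O(\Lambda\eta^2)$.

The sequence $(x_a)_{a\in\mathcal I_1}$ is admissible. Its Wasserstein distance from $\mu$ is $\widetilde O(n^{-\alpha/d}+\eta)\le\delta$. Consecutive terms are within $2h\le1$ if $m=1$, and within $\widetilde O(\eta)\le1$ otherwise.

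Thus $(p,x)$ competes in the minimization of Step 2, and the minimizer $(q,y)$ satisfies
$$\max_{a,b}|p(x_a,x_b)-q(y_a,y_b)|\preceq\Lambda u.$$
Lemma 5 applies for $C_1$ large. After an orthogonal map of $y$, which leaves the estimator unchanged,
$$\sum_aw_a|y_a-x_a|^2\preceq u^2.\tag{11}$$

**Regression.** Given the path, $y$ is independent of the entries of $\Xi$ indexed by $\mathcal I_1\times\mathcal I_1$. The last two terms of (6) therefore contribute $\widetilde O(1/(mN))=\widetilde O(1/n)$ to $\widehat p_k^{(m)}$ w.h.p.

Let $\Pi_k$ be the projection on the coordinates of degree $k$. By the cubature property of $y$, the contribution of $M$ is
$$d_k^{-1}\operatorname{tr}\big(\Pi_k(I+\Delta)\Theta(I+\Delta)^\top\big),\qquad\Delta=\sum_aw_a\Phi(y_a)\big(\Phi(\nu_a)-\Phi(y_a)\big)^\top.$$
By (11), $\|\Delta\|\preceq u$. The column of $\Delta$ of degree zero vanishes, so the term quadratic in $\Delta$ is $\widetilde O(\Lambda u^2)$. The constant term is $p_k$, and the linear term is
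$$2p_k\sum_aw_a\int\big(g_k(y_a,z)-1\big)\,d\nu_a(z).$$
It vanishes for $k=0$. For $k\ge1$ we have $|p_k|\le\Lambda$, and we use
$$g_k(t)-1=-g_k'(1)(1-t)+\widetilde O\big((1-t)^2\big),$$
$$\int(1-\langle y_a,z\rangle)\,d\nu_a(z)=1-|\bar x_a|\langle y_a,x_a\rangle=\tfrac12V_a+\widetilde O\big(|y_a-x_a|^2+\eta^4\big).$$
On block $a$ we also have $(1-\langle y_a,z\rangle)^2\preceq|y_a-x_a|^2+\eta^4$. So the linear term equals
$$-p_kg_k'(1)\sum_aw_aV_a+\widetilde O(\Lambda u^2).$$

Finally,
$$\sum_aw_aV_a-\mathbb EV_1=\frac1{N'}\sum_aW(y_a)(V_a-\mathbb EV_a).$$
The polynomial $W$ has degree at most $6D$ and is bounded by $3/2$. Replacing $y_a$ by $X_a^\circ$ thus costs $\widetilde O(\eta^2(u+\eta))$. Lemma 3(4) bounds the resulting sum by $\widetilde O(\eta^3)$, simultaneously for all such polynomials. Hence
$$\sum_aw_aV_a=(1-\phi_1)\vartheta_m+\widetilde O(\eta^3+u^2).$$
Since $\phi_1=\mathbb Er_i$ and $\Lambda u^2\le2\Lambda\eta^4+2\omega^2/\Lambda$, a union bound over $m$ completes the proof. ∎

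## F Proofs of the lower bounds

For $K>2d$, define
$$f_K(t)=(1-t^2)^d\sqrt{d_K}\,g_K(t).$$
Its expansion contains only degrees in $[K-2d,K+2d]$. Moreover,
$$c\le\|f_K\|_2\le\|f_K\|_\infty\le C,\tag{12}$$
with constants depending only on $d$. The upper bound follows from $|g_K(\cos\theta)|\le C(K\sin\theta)^{-(d-2)/2}$ [15, §7.33]. For the lower bound, Jensen's inequality gives
$$\|f_K\|_2^2\ge\big(1-d_K\|tg_K\|_2^2\big)^{2d}.$$
The quantity in parentheses is positive, and it tends to $1/2$ by the three-term recurrence.

### F.1 Proof of Theorem 2(b)

**Two hypotheses.** Take $K=\max\{2d+1,\lfloor c_0\min(R,1/h)\rfloor\}$, with $c_0$ small. Then
$$1-|\phi_k|\ge cK^2h^2\qquad\text{for }|k-K|\le2d.$$
This follows from Lemma 1 if $K=2d+1$, and from (4) otherwise. For $\ell=\lceil C\log n/(K^2h^2)\rceil$ with $C$ large, we deduce that
$$\sup_{x,z}\big|\mathbb E[f_K(X_{1+\ell},z)\mid X_1=x]\big|\le n^{-3}.\tag{13}$$
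Since $R\tau\ge\varepsilon$, we have $K^2h^2/n\ge c\varepsilon^2$. Hence $n\ell=O(\varepsilon^{-2}\log n)$.

Compare $p=1/2$ with $q=1/2+af_K$, where $a=\varepsilon/\log^{3/2}n$. As $aK^s\to0$, both belong to $\mathcal Z^s(L)$. By (12), $\delta_2(\lambda(p),\lambda(q))\ge ca$.

**Their divergence.** Let $X'$ be an independent copy of the path. The usual second moment computation gives
$$1+\chi^2(\mathbb P_q,\mathbb P_p)=\mathbb E\prod_{i<j}\big(1+4a^2f_K(X_i,X_j)f_K(X'_i,X'_j)\big)\le\mathbb Ee^{4a^2U},$$
where $U=\sum_{i<j}b_{ij}f_K(X_i,X_j)$ and $b_{ij}=f_K(X'_i,X'_j)$.

Condition on $X'$. We bound $U$ by two martingale steps, following the scheme of [11]. The pairs with $j-i<\ell$ contribute $O(n\ell)$. The other pairs contribute
$$\sum_jG_j(X_j),\qquad G_j(z)=\sum_{i\le j-\ell}b_{ij}f_K(X_i,z).$$
Let $t\ge1$. By (13), Lemma 2 and a union bound over a net of $\mathbb S$ of polynomial size,
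$$\max_j\|G_j\|_\infty\le B:=C\sqrt{n\ell t}$$
except with probability $n^Ce^{-t}$. The function $G_j$ is determined by $X_1,\dots,X_{j-\ell}$. So (13) lets us apply Lemma 2 again, to $G_j(X_j)\mathbf 1\{\|G_j\|_\infty\le B\}$. We obtain
$$\mathbb P(|U|>Cn\ell t)\le n^Ce^{-t}\qquad\text{for all }t\ge1.$$
Since $a^2n\ell=O(\log^{-2}n)$, it follows that $\mathbb Ee^{4a^2U}\to1$. Le Cam's two-point bound gives a risk of at least $ca^2$.

For independent uniform points, the same proof applies with $K=2d+1$, $\ell=1$ and $\varepsilon^2=1/n$. ∎

### F.2 Proof of the lower bounds of Theorem 1

**The term $1/n_e$.** Let $p(t)=(1+at)/2$ with $a=2^{-s}$, which lies in $\mathcal Z^s(1)$. Its $(d+1)$-th largest eigenvalue is $a/(2d)$.

Put $\Sigma=n^{-1}\sum_iX_iX_i^\top$. The nonzero spectrum of $T_n$ is that of a positive semidefinite matrix of size $d+1$ with principal submatrix $a\Sigma/2$. By interlacing, the $(d+1)$-th largest entry of $\lambda(T_n)$ is at most $a\lambda_{\min}(\Sigma)/2$. Since $\operatorname{tr}\Sigma=1$,
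$$\delta_2(\lambda(p),\lambda(T_n))\ge\frac a2\Big(\frac1d-\lambda_{\min}(\Sigma)\Big)\ge\frac a{2d}\|\Sigma-I/d\|_F.$$
As $\phi_2=1-d\sigma^2/(d-1)\ge-1/2$, we have
$$\mathbb E\|\Sigma-I/d\|_F^2=\frac{d-1}{dn^2}\sum_{i,j}\phi_2^{|i-j|}\ge\frac c{n_e}.$$

Passing from $\lambda(T_n)$ to $\lambda^R(\widehat T_n)$ raises the $(d+1)$-th largest entry by at most $\|\widehat T_n-T_n\|$. This norm has second moment $O(1/n)=O(\sigma^2/n_e)$. The lower bound in (b) follows for small $\sigma$.

**The term $n^{-2s/(d-1)}$.** Let $K=\lceil C'n^{1/(d-1)}\rceil$ and
$$p=\tfrac12+c'K^{-s-1/2}\sum_k\pm f_k,$$
where $k$ ranges over the multiples of $4d+1$ in $[K,2K]$. These functions $f_k$ involve disjoint sets of degrees. By Hoeffding's inequality on a grid of polynomial size, the signs can be chosen so that the sum is uniformly $O(\sqrt{K\log K})$. Then $p\in\mathcal Z^s(1)$ for small $c'$.

By (12), the squares of the eigenvalues of positive degree sum to at least $cK^{-2s}$, and each is $O(K^{-2s-(d-1)})$. For $C'$ large, any $n$ of them carry at most half of this sum. Since $T_n$ has at most $n$ nonzero eigenvalues,
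$$\delta_2^2(\lambda(p),\lambda(T_n))\ge cK^{-2s}/2\ge c''n^{-2s/(d-1)}.\qquad∎$$
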